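# A PERTURBED SMOOTHING PROJECTED GRADIENT METHOD AND ITS CONVERGENCE TO LOCAL MINIMIZERS OF DEFINABLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulation points of the smoothing projected gradient (SPG) method of Zhang and Chen are stationary points associated with the smoothing function. We add two vanishing perturbations to the method: a linear term $-\sqrt\mu\,(\xi,x)$ in the smoothing function, and a displacement at the start of each inner loop. We assume that the convex feasible set and the smoothing function are definable in an o-minimal structure, and that the smoothing function is Lipschitz in $x$ and $\mu$ on bounded sets. For almost every $\xi$, the outer iterates of every bounded run then converge, R-linearly if the data are semialgebraic. Suppose the displacements are independent and uniform in balls of radii $\delta_k\to0$, with $\sum_k\psi(\delta_k)=\infty$ for every positive definable function $\psi$. Then the limit is almost surely a local minimizer of the original problem. An example in $R^3$ shows that this condition on the radii cannot be weakened. The problem need not be generic or Clarke regular, and gradient consistency is not required.

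**Key words.** Smoothing projected gradient method; nonsmooth; nonconvex; local minimizer; o-minimal structure; stochastic linear complementarity problem

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The smoothing projected gradient (SPG) method was introduced by Zhang and Chen [26] for the problem
$$\min\{f(x):x\in X\},\tag{1.1}$$
where $X\subseteq R^n$ is nonempty, closed and convex and $f$ is locally Lipschitz. It takes projected gradient steps on a smoothing function $\tilde f(\cdot,\mu)$, and reduces $\mu$ whenever a residual test is passed. Let $G_{\tilde f}(x)$ be the set of limits of $\nabla_x\tilde f(y,\mu)$ as $y\to x$ and $\mu\downarrow0$. The main theorem of [26], Theorem 2.6, states that every accumulation point $x^*$ satisfies
$$(V,x^*-z)\le0\quad\text{for some }V\in G_{\tilde f}(x^*)\text{ and all }z\in X.\tag{1.2}$$
This does not say that the iterates converge, and a point satisfying (1.2) need not be a local minimizer. For example, take $\tilde f=f=x^3$ on $[-1,1]$ with step sizes below $1/3$. Every positive starting point leads to $0$.

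Later work has addressed both issues under further hypotheses. Gradient consistency turns (1.2) into Clarke stationarity [7], and Schechtman [21] described $G_{\tilde f}$ for definable smoothing functions. Tao [22, 23] gave counterexamples to sequential convergence of a variable smoothing method for composite fractional programs, and sufficient conditions based on the Kurdyka–Łojasiewicz (KL) inequality. Xu, Li and Pong [25] proved sequential convergence of a variable smoothing method for weakly convex KL functions. In these results the limit is only known to be stationary.

Directional stationarity can be obtained for structured differences of convex functions [20, 13]. Perturbed subgradient methods converge only to local minimizers on generic weakly convex or Clarke regular definable problems [5, 9], where "generic" means that a fixed linear term has been added to the objective. For nonregular functions, see the avoidance theorem in [17] and the counterexamples in [16].

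In this paper, we obtain convergence to a local minimizer of the original problem (1.1), with no genericity or regularity hypothesis. At stage $k$, we run the inner loop of [26] on $\tilde f(x,\mu_k)-\sqrt{\mu_k}\,(\xi,x)$, starting from the projection of $x^k+d^k$, where $d^k\to0$. The displacement $d^k$ is always accepted, and no extra function value is computed. Suppose that $X$ and $\tilde f$ are definable and that $\tilde f$ is Lipschitz on bounded sets (Assumption 2.1). For almost every $\xi$ and all bounded runs, we prove the following.

* The sequence $\{x^k\}$ converges, whatever the displacements $d^k\to0$ are. For semialgebraic data the convergence is R-linear (Theorem 2.6).
* If the $d^k$ are independent and uniform in balls of radii $\delta_k\to0$, the limit is almost surely a local minimizer under the divergence condition (3.2) on the radii (Theorem 3.2). This condition is also necessary for the conclusion to hold on all such problems (Theorem 3.4).
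* For semialgebraic data, the summable radii $\delta_k=(k+1)^{-2}$ already give directional stationarity almost surely. One explicit deterministic sequence $\{d^k\}$ gives local minimality (Corollary 3.3).

The two perturbations have different roles. Displacements that are large enough to find every descent region would, by themselves, make the iterates wander along a continuum of minimizers. The linear term prevents this by confining the outer iterates to shrinking neighborhoods of a finite set.

Several ideas come from earlier work. Restarting after a random displacement is used in basin hopping [24] and perturbed gradient descent [14]. Selection by a vanishing term is the viscosity method [1], and finiteness under linear perturbations is studied in [12]. Lemma 2.3 adapts Kurdyka's curve argument [15]; KL inequalities that involve the smoothing parameter also appear in [23]. Lemma 2.4 is a variant of the definable Thom condition [18], which underlies [21]. The length estimate in Theorem 2.6 follows the usual KL pattern [2]. Local minimizers can also be reached by direct search with a covering step [3], which compares function values throughout a neighborhood of fixed radius. Here all perturbations vanish and are chosen in advance.

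Section 2 presents the method and proves convergence of the iterates. Section 3 treats local minimality. Section 4 applies the results to the two problem classes of [26].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B_R$ for the closed ball of radius $R$ about the origin. The projection onto $X$ is $P[\cdot]$, and $N_X(z)$ is the normal cone of $X$ at $z$.

## 2. Perturbed smoothing projected gradient method

Fix an o-minimal structure on the real field, for instance the semialgebraic sets. Sets and functions given by first-order formulas in definable data are definable. We use the following standard facts [11].

* **(D1)** A definable function of one variable is $C^1$ and monotone on each interval between finitely many points. In particular, it has one-sided limits in $[-\infty,\infty]$.
* **(D2)** A definable family of nonempty sets has a definable selection.
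* **(D3)** A definable map on an open set is $C^1$ on some ball. A definable set with empty interior has measure zero. An infinite definable set contains a nonconstant definable $C^1$ curve. A definable planar set with finite horizontal sections has only finitely many infinite vertical sections.

The structure is *polynomially bounded* if every definable $\psi:(0,1]\to(0,\infty)$ satisfies $\psi(t)\ge t^p$ for some $p$ and all small $t$. In that case, a definable function that tends to $0$ as $t\downarrow0$ is bounded by $t^a$ for some $a>0$ and all small $t$. The semialgebraic structure is polynomially bounded.

**Assumption 2.1.** The set $X$ and the function $\tilde f:R^n\times(0,1]\to R$ are definable. Each $\tilde f(\cdot,\mu)$ is continuously differentiable, and $f(x)=\lim_{\mu\downarrow0}\tilde f(x,\mu)$. For every $R>0$ there is $L\ge1$ such that
$$\|\nabla_x\tilde f(x,\mu)\|\le L,\qquad|\tilde f(x,\mu)-\tilde f(x,\mu')|\le L|\mu-\mu'|\tag{2.1}$$
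for all $x\in B_{R+1}$ and $\mu,\mu'\in(0,1]$.

Lipschitz dependence on $\mu$ is a common requirement for smoothing functions; see [4]. The assumption implies that $f$ is definable, and that on $B_{R+1}$ it is $L$-Lipschitz and satisfies $|\tilde f(\cdot,\mu)-f|\le L\mu$.

**Algorithm 2.1 (Perturbed SPG algorithm).**
Take $\hat\gamma>0$, $0<\gamma_1\le\gamma_3$, and $\gamma_2,\sigma,\sigma_1,\sigma_2\in(0,1)$ with $\sigma_1\le\sigma_2$. Take $x^0\in X$, $\mu_0\in(0,1]$, $\xi\in R^n$, and vectors $d^k\to0$. For $k\ge0$:

1. Put $F_k(x)=\tilde f(x,\mu_k)-\sqrt{\mu_k}\,(\xi,x)$ and $y^{0,k}=P[x^k+d^k]$.
2. For $j\ge0$, put $y^{j+1,k}=P[y^{j,k}-\alpha_{j,k}\nabla F_k(y^{j,k})]$, where $\alpha_{j,k}\in(0,\gamma_3]$ satisfies
$$F_k(y^{j+1,k})\le F_k(y^{j,k})+\sigma_1(\nabla F_k(y^{j,k}),y^{j+1,k}-y^{j,k}).\tag{2.2}$$
Require also that $\alpha_{j,k}\ge\gamma_1$, or that $\alpha_{j,k}\ge\gamma_2\bar\alpha$ for some step size $\bar\alpha>0$ that violates (2.2) with $\sigma_2$ in place of $\sigma_1$. As soon as $\|y^{j+1,k}-y^{j,k}\|/\alpha_{j,k}<\hat\gamma\mu_k$, put $x^{k+1}=y^{j+1,k}$ and end the loop.
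3. Take $\mu_{k+1}\in(0,\sigma\mu_k]$.

With $\xi=0$ and $d^k=0$, this is Algorithm 2.1 of [26], including the bound $\alpha_{j,k}\le\gamma_3$ used in its analysis.

A *run* is an execution in which every inner loop terminates. It is *bounded* if the set of all points $y^{j,k}$ is bounded. If $X$ is compact, every inner loop terminates by [6, Theorem 2.3], and every run is bounded.

Until the proof of Theorem 2.6, we fix an integer $R\ge1$ and the corresponding constant $L$, and consider $\xi\in B_R$. Let $Q$ be the definable set of all $v=(y,z,\nu,\mu)$ with
$$y,z\in X\cap B_R,\qquad\nu\in N_X(z),\qquad\|\nu\|\le L+R,\qquad\mu\in(0,1].$$
For $v\in Q$, put
$$m(v)=\tilde f(y,\mu)-(\nu,z-y),\qquad g(v)=\nabla_x\tilde f(y,\mu)+\nu,\qquad r(v)=\|g(v)\|+\|z-y\|.$$

Consider an inner step from $y\in B_R$ to $z\in B_R$, with step size $\alpha$, parameter $\mu$ and objective $F$. Define
$$\nu=\frac{y-z}{\alpha}-\nabla F(y),\qquad s=\frac{\|z-y\|}{\alpha},\qquad D=F(y)-F(z).$$
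Since $z$ is the projection of $y-\alpha\nabla F(y)$ and $y\in X$, we have $\nu\in N_X(z)$ and $\|\nu\|\le\|\nabla F(y)\|\le L+R$. Thus $v=(y,z,\nu,\mu)\in Q$. The definitions and (2.2) give
$$\|g(v)-\sqrt\mu\,\xi\|=s,\qquad(\nu,z-y)\ge0,\qquad D\ge\sigma_1\big[(\nu,z-y)+s\|z-y\|\big].\tag{2.3}$$

We also need the derivative of $m$ along a curve $v(t)$ in $Q$ defined on an open interval. Suppose that $v$ and $m\circ v$ are differentiable at $t$. The function $\tau\mapsto(\nu(t),z(\tau))$ has a maximum at $\tau=t$, so $(\nu,z')=0$. Using (2.1) for the variation in $\mu$, we obtain
$$\Big|\frac{d}{dt}m(v)-(g(v),y')+(\nu',z-y)\Big|\le L|\mu'|.\tag{2.4}$$

**Lemma 2.2.** *Let $J$ be an open interval and let $\varphi:J\times(0,\bar\mu)\to R$ be definable. Suppose that $\varphi_0(u)=\lim_{\mu\downarrow0}\varphi(u,\mu)$ is finite for every $u\in J$. Then, for all but finitely many $u$, the derivative $\partial_u\varphi(u,\mu)$ exists for small $\mu$ and converges to $\varphi_0'(u)$.*

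*Proof.* For each $\mu$, the derivative fails to exist at only finitely many $u$. By (D3), for all but finitely many $u$ it therefore exists for all small $\mu$. By (D1), it then has a limit $\ell(u)\in[-\infty,\infty]$.

If the lemma fails, then $\ell\ne\varphi_0'$ on an interval. After shrinking the interval, and replacing $\varphi$ by $-\varphi$ if necessary, we may assume that $\varphi_0$ is $C^1$ and that $\ell>\lambda>\varphi_0'$ for a constant $\lambda$. There is a positive definable function $\mu_1(u)$ such that $\partial_u\varphi(u,\mu)>\lambda$ for $\mu<\mu_1(u)$. By (D1), $\mu_1$ is bounded away from zero on some interval $[u_1,u_2]$ with $u_1<u_2$. The mean value theorem gives
$$\varphi(u_2,\mu)-\varphi(u_1,\mu)\ge\lambda(u_2-u_1)$$
for small $\mu$. Letting $\mu\downarrow0$ contradicts $\varphi_0'<\lambda$. □

**Lemma 2.3.** *For each real $c$ there are $t_0>0$ and a nonincreasing function $h:(0,\infty)\to(0,\infty)$, integrable near $0$, such that*
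$$h(|m(v)-c|)\,r(v)\ge1\quad\text{for all }v\in Q\text{ with }4L\mu\le|m(v)-c|<t_0.\tag{2.5}$$
*Consequently, for any sequence $v_i\in Q$ with $\mu_i\to0$,*
$$m(v_i)\to c\ \text{ and }\ r(v_i)=O(\sqrt{\mu_i})\quad\Longrightarrow\quad m(v_i)-c=o(\sqrt{\mu_i}).\tag{2.6}$$

*Proof.* Let $Q_t=\{v\in Q:|m(v)-c|=t,\ 4L\mu\le t\}$. If $Q_t$ is empty for all small $t$, then (2.5) is vacuous. Otherwise $Q_t$ is nonempty for all small $t$. Put $r_0(t)=\inf_{Q_t}r$, and use (D2) to select $v(t)\in Q_t$ with $r(v(t))\le r_0(t)+t$.

For small $t$, the curve $v(t)$ is $C^1$, and $m(v(t))-c=\pm t$ with a fixed sign. The derivative $\mu'(t)$ has a limit as $t\downarrow0$. This limit equals $\lim\mu(t)/t\in[0,1/(4L)]$. Hence $L|\mu'(t)|\le1/2$ for small $t$, and (2.4) yields
$$\tfrac12\le r(v(t))\,b(t),\qquad\text{where }b=\|y'\|+\|\nu'\|.$$
The coordinates of $y$ and $\nu$ are bounded and monotone near $0$, so $b$ is integrable there. The definable function $tb(t)$ has a limit, which must therefore be $0$. Thus, for small $t$,
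$$r_0(t)\ge\frac1{2b(t)}-t\ge\frac1{4b(t)}.$$
Choose $t_0$ so that this holds on $(0,t_0]$ and $b$ is monotone there. Then (2.5) holds with $h(t)=4\max\{b(t),b(t_0)\}$ for $t\le t_0$, extended by a constant for $t>t_0$.

To prove (2.6), note that $th(t)\le\int_0^th\to0$. Put $t_i=|m(v_i)-c|$. For large $i$, either $t_i<4L\mu_i$, or $t_i\le t_ih(t_i)\,r(v_i)$. Both bounds are $o(\sqrt{\mu_i})$. □

By (2.3), the last step of an inner loop with parameter $\mu$ belongs to the compact set
$$T(\xi,\mu)=\{v=(y,z,\nu,\mu)\in Q:\ \|g(v)-\sqrt\mu\,\xi\|\le\hat\gamma\mu,\ \ \|z-y\|\le\gamma_3\hat\gamma\mu\}.$$
Let $Z(\xi)$ be the set of all limits of points $z_i$ with $(y_i,z_i,\nu_i,\mu_i)\in T(\xi,\mu_i)$ and $\mu_i\to0$. The graph of $Z$ is definable.

**Lemma 2.4.** *Let $x(u)$ and $\xi(u)$ be definable curves on an open interval, with $x(u)\in Z(\xi(u))$. Then $(\xi(u),x'(u))=0$ for all but finitely many $u$.*

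*Proof.* The set where the identity fails is definable. It is therefore enough to find, in any given subinterval, one point where the identity holds.

For fixed $u$, consider the distance from $x(u)$ to the set of $z$-components of $T(\xi(u),\mu)$. It is definable in $\mu$ and has lower limit $0$, so it tends to $0$ as $\mu\downarrow0$. By (D1), we can shrink the interval so that $x$ and $f\circ x$ are $C^1$, and $T(\xi(u),\mu)\ne\emptyset$ for all $u$ and all $\mu$ below some $\bar\mu>0$. By (D2), select $v(u,\mu)\in T(\xi(u),\mu)$ whose $z$-component is nearest to $x(u)$.

As $\mu\downarrow0$, both $y$ and $z$ tend to $x(u)$, the bounded function $\nu$ has a limit, and $m(v)\to f(x(u))$. Apply Lemma 2.2 to the coordinates of $y$, $z$ and $\nu$. For all but finitely many $u$, their $u$-derivatives exist for small $\mu$, $\partial_uy\to x'(u)$, and $\partial_u\nu$ remains bounded. Since $\mu$ is held fixed, (2.4) gives
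$$\partial_um(v)=(g(v),\partial_uy)-(\partial_u\nu,z-y)=\sqrt\mu\,(\xi(u),x'(u))+o(\sqrt\mu).\tag{2.7}$$
In particular, $\partial_um(v)\to0$. Lemma 2.2, applied to $m(v)$, shows that $f\circ x$ equals a constant $c$.

On $T(\xi,\mu)$ we have $r(v)=O(\sqrt\mu)$. Hence (2.6) gives $(m(v)-c)/\sqrt\mu\to0$ for every $u$. Applying Lemma 2.2 to this quotient, we find that $\partial_um(v)/\sqrt\mu\to0$ for all but finitely many $u$. Comparison with (2.7) finishes the proof. □

**Lemma 2.5.** *There is a set $\Xi_R\subset B_R$ of measure zero such that, for $\xi\in B_R\setminus\Xi_R$, the set $Z(\xi)$ is finite and the function $(\xi,\cdot)$ is injective on it.*

*Proof.* Let $\Xi_R$ be the definable set of those $\xi$ for which injectivity fails. Suppose that it has nonempty interior. By (D2) and (D3), on some ball there are definable $C^1$ maps $x_1(\xi),x_2(\xi)\in Z(\xi)$ with
$$x_1(\xi)\ne x_2(\xi),\qquad(\xi,x_1(\xi))=(\xi,x_2(\xi)).$$
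Apply Lemma 2.4 along line segments in this ball. By continuity, $\xi$ is orthogonal to every directional derivative of $x_i$ at $\xi$. The gradient of $\xi\mapsto(\xi,x_i(\xi))$ is therefore $x_i(\xi)$. This forces $x_1=x_2$, a contradiction. Hence $\Xi_R$ has measure zero.

If $Z(\xi)$ is infinite, it contains a nonconstant definable $C^1$ curve. By Lemma 2.4, $(\xi,\cdot)$ is constant on this curve, so $\xi\in\Xi_R$. □

Put $\Xi=\bigcup_{R\ge1}\Xi_R$. This set has measure zero and depends only on $\tilde f$, $X$, $\hat\gamma$ and $\gamma_3$.

**Theorem 2.6.** *Let Assumption 2.1 hold and let $\xi\notin\Xi$. For every sequence $d^k\to0$ and every bounded run of Algorithm 2.1, the sequence $\{x^k\}$ converges to a point $x^*$ satisfying (1.2). If the structure is polynomially bounded, there is $a>0$ such that*
$$\|x^{k+1}-x^*\|\le\mu_k^{\,a}\le\sigma^{ak}\quad\text{for all large }k.$$

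*Proof.* Choose $R$ so that $B_R$ contains $\xi$ and the run. Every accumulation point of $\{x^k\}$ belongs to the finite set $Z(\xi)$, which is therefore nonempty. Define
$$\rho(t)=\sup\{\operatorname{dist}(z,Z(\xi)):(y,z,\nu,\mu)\in T(\xi,\mu),\ 0<\mu\le t\},$$
with $\sup\emptyset=0$. This function is definable and nondecreasing. By compactness, $\rho(t)\to0$ as $t\downarrow0$. If $z^k$ is a point of $Z(\xi)$ nearest to $x^k$, then
$$\|x^{k+1}-z^{k+1}\|\le\rho(\mu_k).\tag{2.8}$$

Suppose that $(z^k,z^{k+1})=(z',z'')$ for all $k$ in an infinite set $K$, where $z'\ne z''$. We claim that
$$f(z'')<f(z'),\qquad\text{or}\qquad f(z'')=f(z')\ \text{ and }\ (\xi,z'')>(\xi,z').\tag{2.9}$$
In the proof of the claim, all limits are taken along $K$. We have $y^{0,k}\to z'$, $x^{k+1}\to z''$ and $F_k(x^{k+1})\le F_k(y^{0,k})$. Hence $f(z'')\le f(z')$. It remains to treat the case $f(z'')=f(z')=c$.

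Take $h$ and $t_0$ from Lemma 2.3, and fix $\eta>0$. Write $\varepsilon=\sqrt{\mu_k}$, and denote the points of stage $k$ by $y^0,\dots,y^N=x^{k+1}$. Put
$$u_j=\tilde f(y^j,\mu_k)-c,\qquad U_j=F_k(y^j)-c+(R^2+1)\varepsilon.$$
The numbers $U_j$ are nonincreasing in $j$, we have $U_0\to0$, and
$$u_j+\varepsilon\le U_j\le u_j+(2R^2+1)\varepsilon.$$
For the last step $v$ of the stage, (2.6) gives $m(v)-c=o(\varepsilon)$. Also $\tilde f(y^N,\mu_k)-m(v)=O(\mu_k)$. Therefore
$$u_N=o(\varepsilon).\tag{2.10}$$
For large $k$, it follows that all $U_j$ are positive, and that there is a first index $J\le N$ with $u_J\le\eta\varepsilon$.

We show that $y^J\to z'$. Let $j<J$, and let $v_j$, $s_j$ and $D_j=U_j-U_{j+1}$ be the data of step $j$. Since $u_j>\eta\varepsilon$, we have $U_j\le\Lambda u_j$ with $\Lambda=1+(2R^2+1)/\eta$. There are two cases.

If $D_j\ge\sigma_1u_j/2$, then (2.3) and $\alpha_{j,k}\le\gamma_3$ give
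$$\|y^{j+1}-y^j\|\le\sqrt{\gamma_3D_j/\sigma_1}\le\frac{\sqrt{2\Lambda\gamma_3}}{\sigma_1}\,\frac{D_j}{\sqrt{U_j}}.$$

If $D_j<\sigma_1u_j/2$, then (2.3) gives $u_j/2\le m(v_j)-c\le u_j$. For large $k$ we have $4L\mu_k\le\eta\varepsilon/2$ and $U_0<t_0$, so (2.5) applies. Using $r(v_j)\le(1+\gamma_3)s_j+R\varepsilon$, we obtain
$$1\le h(u_j/2)\,r(v_j)\le(1+\gamma_3)\,s_j\,h(u_j/2)+R\varepsilon\,h(\eta\varepsilon/2).$$
The last term does not depend on $j$ and tends to zero. For large $k$ it is at most $1/2$, and (2.3) yields
$$\|y^{j+1}-y^j\|\le\frac{D_j}{\sigma_1s_j}\le\frac{2(1+\gamma_3)}{\sigma_1}\,D_j\,h\Big(\frac{U_j}{2\Lambda}\Big).$$

In both cases $\|y^{j+1}-y^j\|\le D_jH(U_j)$, where $H(t)=C\,[\,t^{-1/2}+h(t/(2\Lambda))\,]$ and $C$ is independent of $j$ and $k$. The function $H$ is nonincreasing and integrable near $0$. Hence
$$\|y^J-y^0\|\le\sum_{j<J}\int_{U_{j+1}}^{U_j}H(t)\,dt\le\int_0^{U_0}H(t)\,dt\to0,$$
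and $y^J\to z'$.

The inequality $F_k(y^N)\le F_k(y^J)$ implies
$$u_N-\varepsilon(\xi,y^N)\le\eta\varepsilon-\varepsilon(\xi,y^J).$$
Divide by $\varepsilon$ and use (2.10) to obtain $(\xi,z'')\ge(\xi,z')-\eta$. Since $\eta$ is arbitrary and $(\xi,\cdot)$ is injective on $Z(\xi)$, the claim (2.9) follows.

Because $Z(\xi)$ is finite, for large $k$ the pair $(z^k,z^{k+1})$ is one that occurs infinitely often. By (2.9), every late change of $z^k$ strictly decreases $(f,-(\xi,\cdot))$ in the lexicographic order. Thus $z^k$ is eventually equal to a single point $x^*$. Now (2.8) gives convergence, and it gives the stated rate when the structure is polynomially bounded.

Finally, along the last steps of the stages we have $y,z\to x^*$ and $\nabla_x\tilde f(y,\mu_k)+\nu\to0$, with $\nu\in N_X(z)$ bounded. Passing to a subsequence gives $V\in G_{\tilde f}(x^*)$ with $-V\in N_X(x^*)$. This is (1.2). □

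**Remark 2.1.** The function $\tilde f(x,\mu)-\sqrt\mu\,(\xi,x)$ is itself a smoothing function of $f$, with the same set $G_{\tilde f}$. For $d^k=0$, Theorem 2.6 is therefore a convergence theorem for the unchanged algorithm of [26], applied to this smoothing function.

**Remark 2.2.** The linear term cannot be omitted. Let $\tilde f=0$, $X=[-1,1]$ and $\xi=0$. Let the $d^k$ be independent and uniform on $[-\delta_k,\delta_k]$, with $\delta_k\to0$ and $\sum\delta_k^2=\infty$. Then $x^{k+1}=P[x^k+d^k]$, and almost surely the partial sums of the $d^k$ are unbounded above and below. A limit smaller than $1$ would give $x^{k+1}\ge x^k+d^k$ for all large $k$, which is impossible. A limit larger than $-1$ is excluded in the same way.

## 3. Local minimality of the limit

Let $\xi\notin\Xi$, and fix an integer $R\ge\max\{1,\|\xi\|\}$ for which $Z(\xi)$ is nonempty. For $z\in Z(\xi)$ and $\delta\in(0,1]$, let $w_z(\delta)$ be a minimizer of $f$ over $\{x\in X:\|x-z\|\le\delta/2\}$. Put
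$$\theta_z(\delta)=f(z)-f(w_z(\delta)),\qquad\Gamma(t)=4L\rho(t)+4(L+R^2)\sqrt t.$$
Both functions are definable. Moreover, $0\le\theta_z(\delta)\le L\delta/2$, and $\Gamma(t)\to0$ as $t\downarrow0$. If $z$ is not a local minimizer of (1.1), then $\theta_z$ is positive on $(0,1]$.

### 3.1. Escape from nonminimizing points

**Lemma 3.1.** *Suppose that a run contained in $B_R$ converges to $z$. Then, for all large $k$, there is no $\delta\in(0,1]$ such that*
$$\|d^k-(w_z(\delta)-z)\|\le\frac{\theta_z(\delta)}{2L}\qquad\text{and}\qquad\theta_z(\delta)>\Gamma(\sigma^{k-1}).\tag{3.1}$$

*Proof.* Write $\rho_k=\rho(\sigma^{k-1})$ and $\theta=\theta_z(\delta)$. By (2.8), both $x^k$ and $x^{k+1}$ lie within $\rho_k$ of $z$ for large $k$. Suppose that the first inequality in (3.1) holds. Since $P$ is nonexpansive,
$$\|y^{0,k}-w_z(\delta)\|\le\rho_k+\frac{\theta}{2L}.$$
Consequently,
$$f(y^{0,k})\le f(z)-\frac\theta2+L\rho_k,\qquad f(x^{k+1})\ge f(z)-L\rho_k.$$
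We also have $F_k(x^{k+1})\le F_k(y^{0,k})$, and $|F_k-f|\le(L+R^2)\sqrt{\mu_k}$ on $B_R$. It follows that
$$\theta/2\le2L\rho_k+2(L+R^2)\sqrt{\mu_k}.$$
Hence $\theta\le\Gamma(\sigma^{k-1})$. □

**Theorem 3.2.** *Let Assumption 2.1 hold and let $\xi\notin\Xi$. Let $d^k=\delta_k\zeta^k$, where the numbers $\delta_k\in(0,1]$ are deterministic and tend to zero, and the $\zeta^k$ are independent and uniformly distributed in $B_1$. There is an event of probability one on which the limit $x^*$ of every bounded run of Algorithm 2.1 has the following properties.*

(i) *If*
$$\sum_k\psi(\delta_k)=\infty\quad\text{for every definable }\psi:(0,1]\to(0,\infty),\tag{3.2}$$
*then $x^*$ is a local minimizer of (1.1).*

(ii) *If the structure is polynomially bounded, $\beta>1$ is rational and $\sum_k\delta_k^{\,n(\beta-1)}=\infty$, then*
$$f(x)\ge f(x^*)-o(\|x-x^*\|^\beta)\quad\text{as }x\to x^*,\ x\in X.\tag{3.3}$$

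(iii) *If the structure is polynomially bounded and $\limsup_k\delta_k^{1/k}=1$, then (3.3) holds with $\beta=1$. In particular, $f'(x^*,x-x^*)\ge0$ for all $x\in X$.*

*The event does not depend on the starting point, the step sizes or the admissible choices of $\mu_k$.*

*Proof.* There are only countably many pairs $(R,z)$ with $z\in Z(\xi)$, and countably many rational $\beta$. It is therefore enough to fix one such $z$ that violates the asserted conclusion, and to show that almost surely no run in $B_R$ converges to $z$. Write $\theta=\theta_z$, and define
$$K_z=\{k\ge1:\theta(\delta_k)>\Gamma(\sigma^{k-1})\}.$$

Let $A_k$ be the event that the first inequality in (3.1) holds with $\delta=\delta_k$. That inequality describes a ball of radius at most $\delta_k/4$, whose center has norm at most $\delta_k/2$. Hence $A_k$ has probability $(\theta(\delta_k)/(2L\delta_k))^n$. The events $A_k$ are independent. By the second Borel–Cantelli lemma and Lemma 3.1, it suffices to prove that
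$$\sum_{k\in K_z}\big(\theta(\delta_k)/\delta_k\big)^n=\infty.\tag{3.4}$$

(i) Here $\theta$ is positive. For $s>0$, put $\chi(s)=\inf\{t\in(0,1]:\Gamma(t)\ge s\}$, with $\inf\emptyset=1$. The function $\chi$ is definable, and it is positive because $\Gamma(t)\to0$. Let
$$\psi(\delta)=\min\{(\theta(\delta)/\delta)^n,\ \chi(\theta(\delta))\}.$$
For $k\ge1$ outside $K_z$, we have $\psi(\delta_k)\le\sigma^{k-1}$. These indices contribute a finite amount to the series in (3.2), so (3.4) follows.

(ii) If (3.3) fails at $z$, then $\limsup_{\delta\downarrow0}\theta(\delta)/\delta^\beta>0$. By (D1), there is $b>0$ with $\theta(\delta)\ge b\delta^\beta$ for all small $\delta$. Also $\Gamma(t)\le t^a$ for some $a>0$ and all small $t$. Thus every large $k\notin K_z$ satisfies
$$b\,\delta_k^\beta\le\sigma^{a(k-1)}.\tag{3.5}$$
These indices contribute a finite amount to $\sum_k\delta_k^{\,n(\beta-1)}$. Since $(\theta(\delta_k)/\delta_k)^n\ge b^n\delta_k^{\,n(\beta-1)}$ for large $k$, we obtain (3.4).

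(iii) The same argument gives (3.5) with $\beta=1$. Since $\limsup\delta_k^{1/k}=1$, the set $K_z$ is infinite. All but finitely many terms in (3.4) are at least $b^n$, so the series diverges. The directional derivatives in the statement exist by (D1). □

**Remark 3.1.** In a polynomially bounded structure, (3.2) means that $\sum_k\delta_k^p=\infty$ for every $p$. One may take $\delta_k=1/\log(k+3)$. The radii $(k+1)^{-1/n}$ give (3.3) with $\beta=2$, and the summable radii $(k+1)^{-2}$ give (iii).

In the structure $R_{\rm an,exp}$, every definable function is eventually bounded by an iterate of the exponential [10]. There (3.2) holds for $\delta_k=1/\log^*(k+2)$, where $\log^*$ is the iterated logarithm.

Random displacements are not essential.

**Corollary 3.3.** *Let Assumption 2.1 hold in a polynomially bounded structure, and let $\xi\notin\Xi$. Let $\{d^k\}$ list, successively for $i=1,2,\dots$, the points of the finite grids $2^{-i^2}\mathbb Z^n\cap B_{2^{-i}}$. Then every bounded run of Algorithm 2.1 converges to a local minimizer of (1.1).*

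*Proof.* Suppose that the limit $z$ is not a local minimizer. Then $\theta_z(\delta)\ge\delta^p$ and $\Gamma(t)\le t^a$ for some $p,a>0$ and all small $\delta$ and $t$. Take $\delta=2^{-i}$ with $i$ large.

The $i$th grid contains a point $d^k$ within $\sqrt n\,2^{-i^2}\le\theta_z(\delta)/(2L)$ of $w_z(\delta)-z$. The preceding grid has more than $i^2$ points, so $k-1\ge i^2$. Hence
$$\Gamma(\sigma^{k-1})\le\sigma^{ai^2}<2^{-ip}\le\theta_z(\delta).$$
Thus (3.1) holds for infinitely many $k$, contrary to Lemma 3.1. □

### 3.2. Necessity of the condition on the radii

**Theorem 3.4.** *Let $n=3$, let $d^k=\delta_k\zeta^k$ be as in Theorem 3.2, and suppose that (3.2) fails. Put $X=[0,1]^3$. There is a definable $C^1$ function $f$, for which the origin is not a local minimizer on $X$, with the following property. For $\tilde f(\cdot,\mu)=f$ and every $\xi$ whose components are all smaller than $-\hat\gamma$, there is a positive probability that every run from $x^0=0$ satisfies $x^k=0$ for all $k$.*

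*Proof.* Let $\psi$ be positive and definable with $\sum_k\psi(\delta_k)<\infty$. By (D1), the function $\psi_1(t)=\min\{t,\psi(t)\}$ is $C^1$ and increasing on some interval $(0,t_0)$ with $t_0\le1/2$. Its derivative has a finite limit at $0$. Define
$$\varrho(t)=t^2\,\psi_1\Big(\frac{t_0t}{1+t}\Big)\quad(t>0),\qquad\varrho(t)=0\quad(t\le0).$$
This function is definable, nondecreasing and $C^1$. It satisfies $\varrho(t)\le t/2$ on $[0,1]$ and $\varrho(t)\le t\psi(t)$ on $(0,t_0)$. Put
$$f(x)=-\big[\max\{0,\ \varrho(x_1)^2-(x_2-x_1)^2-(x_3-x_1)^2\}\big]^2.$$
Assumption 2.1 holds. Since $f(t,t,t)<0=f(0)$ for $t>0$, the origin is not a local minimizer. The gradient of $f$ vanishes outside $S=\{f<0\}$, and every point of $S\cap X$ has positive coordinates.

Let $\Pi$ be a plane through the origin containing $\xi$ and $(1,1,1)$. Suppose that $x^k=0$ and $\operatorname{dist}(d^k,\Pi)\ge\varrho(\delta_k)$. We show that $x^{k+1}=0$.

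Until an inner iterate enters $S$, each inner iterate has the form $\max\{0,d^k+\tau\xi\}$, taken componentwise, with $\tau\ge0$. If such a point $y$ belonged to $S$, then $y=d^k+\tau\xi$ and $0<y_1\le\delta_k$. Moreover, $y$ would be at distance less than $\varrho(y_1)\le\varrho(\delta_k)$ from $(y_1,y_1,y_1)$. This contradicts the choice of $d^k$. The inner loop therefore avoids $S$.

If a coordinate $i$ is still positive after a step, the residual of that step is at least $\sqrt{\mu_k}\,|\xi_i|>\hat\gamma\mu_k$. Thus the loop can end only at the origin.

The one-dimensional marginals of $\zeta^k$ have density at most $3/4$. Hence the event $\operatorname{dist}(d^k,\Pi)<\varrho(\delta_k)$ has probability at most
$$p_k=\frac{3\varrho(\delta_k)}{2\delta_k}\le\frac34.$$
Since $\sum_kp_k<\infty$, none of these independent events occurs with probability at least $\prod_k(1-p_k)>0$. □

## 4. Examples

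### 4.1. ERM formulation of SLCPs

The expected residual minimization (ERM) formulation of the stochastic linear complementarity problem (SLCP) is
$$\min_{x\in R^n_+}\ f(x)=E\big[\|\min(x,M(\omega)x+q(\omega))\|^2\big].\tag{4.1}$$
As in [26], let $\tilde f$ be obtained by replacing $\min(a,b)$ with
$$\phi(a,b,\mu)=a-\int_{-1/2}^{1/2}\max(0,a-b-\mu s)\,ds.$$
This function is semialgebraic, $C^1$ in $(a,b)$ and globally Lipschitz in $(a,b,\mu)$. If $\omega$ takes finitely many values, Assumption 2.1 therefore holds in the semialgebraic structure.

**Corollary 4.1.** *Let $\omega$ take finitely many values, and let $\xi\notin\Xi$. Take $d^k=(k+1)^{-2}\zeta^k$, with $\zeta^k$ as in Theorem 3.2. Almost surely, the outer iterates of every bounded run of Algorithm 2.1 converge R-linearly to a local minimizer of (4.1).*

*Proof.* By Theorems 2.6 and 3.2(iii), the iterates converge R-linearly to a point at which all feasible directional derivatives are nonnegative. When $\omega$ takes finitely many values, every such point is a local minimizer [26, Theorem 3.8 and Corollary 3.9]. □

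In [26, Remark 3.3], local minimality is obtained under the additional hypothesis that $f$ is differentiable at the accumulation point.

Some continuous distributions are also covered. Suppose that $\omega$ has a bounded semialgebraic density with bounded support, and that $M$ and $q$ are bounded and semialgebraic. Then $\tilde f(x,\mu)$ is the volume of a fiber of a semialgebraic family, so it is definable in $R_{\rm an,exp}$ [8]. The bounds (2.1) pass through the expectation. Theorem 3.2(i) applies with the last schedule of Remark 3.1.

### 4.2. Image restoration problems

The second model in [26] is
$$\min_{x\ge0}\ \|Ax-b\|^2+c\sum_{i=1}^n\frac{a|x_i|}{1+a|x_i|},\qquad a,c>0.$$
Replacing $|t|$ by $\int_{-1/2}^{1/2}|t-\mu s|\,ds$ gives a semialgebraic smoothing function that satisfies Assumption 2.1. Take $\xi\notin\Xi$ and $\delta_k=1/\log(k+3)$. Almost surely, the outer iterates of every bounded run then converge R-linearly to a local minimizer, for any $A$ and $b$. If upper bounds are imposed on the pixel values, boundedness is automatic.

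## 5. Final remark

Under Assumption 2.1 and for almost every $\xi$, two vanishing perturbations strengthen the subsequential stationarity in [26, Theorem 2.6] to convergence of all outer iterates of a bounded run to a local minimizer. For independent uniform displacements, (3.2) is the exact condition on the radii that gives this conclusion almost surely on all such problems.

The results have limits. They require definability and Lipschitz dependence on $\mu$, which [26] does not, so (4.1) with an arbitrary distribution is not covered. The rate counts outer iterations and is asymptotic. We give no bound on the time needed to leave a nonminimizing point. This time may be very long, and even deciding local minimality is NP-hard for quadratic programs [19].
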